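# Global Optimality of Singular Arcs in Models for Tumor Anti-Angiogenesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-angiogenic treatment attacks a tumor through its blood supply. For the problem of minimizing the tumor volume with a given amount of inhibitor, Ledzewicz and Schättler gave a Legendre–Clebsch criterion for the local optimality of singular arcs, assuming Gompertzian growth. We show that the criterion is global, for general growth, stimulation and inhibition laws, if it holds throughout an invariant square below the untreated equilibrium. Each singular arc is then the unique dose-minimizing connection between its endpoints. Optimal controls have at most $2N+5$ arcs if the singular control is inadmissible on $N$ intervals. Under additional monotonicity conditions we prove existence and, in the absence of saturation, identify the unique optimal control. Finally we add a chain of $n$ pharmacokinetic compartments. For monotone models with slow tumor growth, an unsaturated singular arc and a suitable range of total doses, every globally optimal trajectory lies exactly on the singular curve outside two bounded time layers. For odd $n$ it enters and leaves the curve by chattering.

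## 1 Introduction

A solid tumor can grow beyond a small size only by recruiting blood vessels. Angiogenic inhibitors interfere with this process and so lower the volume that the tumor can sustain. Since only a limited amount of inhibitor can be given, one asks which schedule produces the smallest tumor.

Hahnfeldt et al. [7] described the process by two differential equations, which were later modified in [2, 3]. Ledzewicz and Schättler [10] considered Gompertzian growth with arbitrary stimulation and inhibition terms. Their Theorem 1 locates the singular curve and gives a sign condition under which it is locally minimizing. It does not address global optimality.

Global results have since been obtained by constructing syntheses for specific equations. These include the models of Ergun et al. [9] and Hahnfeldt et al. [11], logistic growth [8], and variants interpolating between the first two models [17]; see the monograph [16]. A related fixed-horizon problem is studied in [15]. Adding a linear pharmacokinetic equation preserves the singular curve but raises its order to two, which suggests chattering [12]. We know of no global theorem for unspecified growth and vascular laws. Nor do we know of a proof that globally optimal trajectories with pharmacokinetics contain the singular arc.

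This paper gives results of both kinds. We assume that the sign condition of [10], extended to general growth laws, holds on an invariant square below the equilibrium.

- Theorem 1 replaces local by strict global minimality. It also bounds the number of arcs of an optimal control in terms of the number of saturation intervals.
- Theorem 2 adds two monotonicity conditions. It gives existence, a smaller bound, and a sufficient condition for unique global optimality that involves no multipliers.
- Theorem 3 treats any number of pharmacokinetic compartments, for monotone models with slow tumor growth and an unsaturated singular arc. For a range of total doses, every optimal trajectory contains that arc.

Several tools have earlier sources. The dose identity in Section 4 is related to Miele's method [13], used with a budget constraint in [14], and to dissipation inequalities in turnpike theory [5]. Theorem 2(b) is a most rapid approach principle in the spirit of [18]. The switching analysis follows the planar approach of Sussmann [19] and of [11]. Theorem 3 combines Fuller's scaling [6, 20] with an iteration over nested time intervals; a related iteration yields exponential estimates in [4].

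## 2 Mathematical Models for Anti-Angiogenic Monotherapy

Let $p$ be the tumor volume, $q$ the endothelial volume and $u$ the dose rate. We consider

$$\dot p=-\xi pR(p,q),\qquad \dot q=q\,(h(p,q)-Gu),\qquad \dot y=u,\quad y(0)=0. \tag{1}$$

Here $h=\Delta/q-\mu$, where $\Delta=S-I$ is stimulation minus inhibition. The functions $R$ and $h$ are smooth for $p,q>0$, and $\xi,G,a,A$ are positive constants.

**[OC]** Minimize $p(T)$, with $T$ free, over measurable controls $u:[0,T]\to[0,a]$ with $y(T)\le A$.

Gompertzian growth is $R=\ln(p/q)$. The three examples in [10] use it with the following terms.

| Model | $I$ | $S$ | Reference |
|---|---|---|---|
| (A) | $dp^{2/3}q$ | $bp$ | [7] |
| (B) | $dp^{2/3}q$ | $bq$ | [2] |
| (C) | $dq^{4/3}$ | $bq^{2/3}$ | [3] |

The next three conditions are **standing assumptions** for the whole paper.

**(H1)** $R(p,p)=0$ and $R_q<0$.

**(H2)** There is $\bar p\in(0,\infty)$ such that $h(p,p)>0\ge h(p,\bar p)$ for $0<p<\bar p$. The initial point $(p_0,q_0)$ lies in $D=(0,\bar p)^2$.

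**(LC)** The function $k=h_q/R_q$ satisfies $k_q<0$ on $D$.

The square $D$ is positively invariant. Indeed, while $p\le\bar p$, (H2) and Gronwall's lemma keep $q$ below $\bar p$, and $\dot p<0$ when $p>q$.

For Gompertzian growth and $\mathcal L=q\partial_q-1$, we have $k=-\mathcal L(\Delta)/q$ and $k_q=-\mathcal L^2(\Delta)/q^2$. Thus (LC) becomes the condition $\mathcal L^2(\Delta)>0$ of [10]. In general, (LC) makes $h$ a strictly convex function of $R$, with slope $k$, when $p$ is fixed. With $m(p)=h(p,p)$ and $k_0(p)=k(p,p)$, this gives

$$h\ge m(p)+k_0(p)R\quad\text{on }D. \tag{2}$$

By (H1), we can write $h(p,q)=m(q)+\kappa(p,q)R(p,q)$ with $\kappa$ smooth. The following conditions are used only where stated.

**(M1)** $h_p\ge0$ at all points of $D$ where $h>0$.

**(M2)** $\kappa_q\le0$ and $\kappa\, m'(q)\le0$ on $D$.

Both hold for models (A) and (C), as shown in Section 4.

We use the coordinates $s=-\ln p$ and $w=-\ln q$, keeping the same letters for functions. Then

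$$\dot s=\xi R,\qquad \dot w=Gu-h,\qquad R_w>0,\qquad h_w=kR_w,\qquad k_w>0. \tag{3}$$

**Lemma 1.** *Assume (M1).*

*(i) We have $h>0$ in $D\cap\{p\ge q\}$, and $\max(s,w)\le\max(s_0,w_0)+Gy$ along trajectories.*

*(ii) If $p(t_1)\ge\min(q(t_1),q_0)$, then $h>0$ along the trajectory for all $t\ge t_1$.*

*(iii) Let $(s,w)$ and $(\tilde s,\tilde w)$ be driven by the same control, with $h>0$ along the second trajectory. If $\tilde s>s$ and $\tilde w>w$ initially, these inequalities persist.*

**Proof.** If $h(p,q)>0$, then (M1) makes $h(\cdot,q)$ positive and nondecreasing on $[p,\bar p)$. With (H2) this gives the first claim of (i). The second follows because $\dot s\le0$ when $s\ge w$, and $\dot w\le Gu$ when $w\ge s$.

For (ii), suppose that $h\le0$ at a time $t\ge t_1$, and put $q_1=q(t)>p(t)$. Let $(t',t]\subset[0,t]$ be maximal with $p<q$. On this interval $p\le p(t)$, so $h(p,q_1)\le0$. Hence $q$ cannot reach $q_1$ from below, and $q\ge q_1>p$ on $[t',t]$. This forces $t'=0$ and contradicts the assumption at $t_1$.

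For (iii), as long as the inequalities hold we have $R(\tilde s,\tilde w)\ge R(\tilde s,w)$ and $h(\tilde s,\tilde w)\le h(s,\tilde w)$. Each of the differences $f=\tilde s-s$ and $f=\tilde w-w$ therefore satisfies $\dot f\ge-Cf$ on bounded time intervals, and cannot vanish. ∎

## 3 General Properties of Optimal Solutions

As in [10], an initial point is *well-posed* if some value $p<p_0$ can be reached with $y\le A$. For [OC] we consider only such points. We use Filippov's theorem [1] in this form: for a smooth control-affine system with a compact control interval, trajectories of bounded duration confined to a compact set form a compact family.

**Proposition 1.** *Under (M1), problem [OC] has a solution.*

**Proof.** By Lemma 1(i), trajectories with $y\le A$ stay in a compact subset of the open quadrant. Integrating (2) and using (3) gives

$$\int_0^T m(p)\,dt\le GA-w(T)+w_0-\frac1\xi\int_{s_0}^{s(T)}k_0\,ds\le C.$$

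Thus, for every $\hat p<\bar p$, trajectories with $y\le A$ and $p\le\hat p$ have uniformly bounded duration. In particular, the uncontrolled trajectory satisfies $p\ge q_0$ at some time $t_r\ge0$. The set reachable within time $t_r$ is compact in $D$, so it lies in $(0,\hat p)^2$ for some $\hat p<\bar p$.

Take an attainable value below $p_0$ and a trajectory that attains it in least time subject to $y\le A$. Suppose that its maximum of $p$ is at least $\hat p$. The maximum occurs at an interior time $t_1>t_r$, where $p=q\ge\hat p$. Replace the part on $[0,t_1]$ by the uncontrolled trajectory on $[0,t_r]$, and then apply the remaining control. By Lemma 1(ii) and (iii), the value is attained earlier, a contradiction.

So every attainable value below $p_0$ is attained within a fixed time, and Filippov's theorem applies. ∎

We write the Maximum Principle [1] in terms of $\psi_1=\lambda_1p$, $\psi_2=\lambda_2q$ and the switching function $\Phi=\lambda_3-G\psi_2$. Along an optimal trajectory there is a nonzero multiplier $(\psi_1,\psi_2,\lambda_3)$, with constant $\lambda_3\ge0$ and $\lambda_3(y(T)-A)=0$, such that

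$$\dot\psi_1=-\xi R_s\psi_1+h_s\psi_2,\qquad \dot\psi_2=-\xi R_w\psi_1+h_w\psi_2,\qquad \psi_1(T)\ge0,\quad\psi_2(T)=0, \tag{4}$$

$$-\xi\psi_1R+\psi_2h+u\Phi=0. \tag{5}$$

Moreover, $u=0$ where $\Phi>0$ and $u=a$ where $\Phi<0$. Equation (5) holds at every time if $u\Phi$ is read as $\min(0,a\Phi)$. We denote bang arcs by $\mathbf 0$ and $\mathbf a$, and singular arcs by $\mathbf s$.

**Lemma 2.** *An optimal trajectory ends on the diagonal $p=q$.*

*(i) If $\lambda_3=0$, the control has the form $\mathbf a$ or $\mathbf{0a}$.*

*(ii) If $\lambda_3>0$, the trajectory meets the diagonal at most twice in $[0,T)$. It may enter $\{p<q\}$ at a time $t_d$, with $\Phi>0$ on $[0,t_d]$. It may enter $\{p>q\}$ at a time $t_c$, with $\Phi(t_c)<0$.*

*(iii) Under (M1), the time $t_d$ does not occur. If also $\lambda_3=0$, then $u\equiv a$ and $p>q$ on $[0,T)$.*

**Proof.** If $\psi_1(T)=0$, then $\psi_1=\psi_2\equiv0$, $\lambda_3>0$ and $u\equiv0$, contradicting $y(T)=A$. Hence $\psi_1(T)>0$, and $(\psi_1,\psi_2)$ never vanishes. At a zero of $\psi_2$, (5) gives $R=0$ and (4) shows that the zero is simple. In particular $R(T)=0$, and $\psi_2>0$ just before $T$.

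On the diagonal $\dot R=R_w(Gu-h)$. So a $\mathbf0$-arc meets it only transversally, passing from $R>0$ to $R<0$, and cannot meet it twice.

If $\lambda_3=0$, the switching times are the zeros of $\psi_2$ and lie on the diagonal. This proves (i).

Let $\lambda_3>0$. At a diagonal point, (5) leaves two possibilities.

- We have $\Phi\ge0$ and $\psi_2=0$. Then $\Phi=\lambda_3>0$ and $\dot R<0$.
- We have $\Phi<0$ and $\psi_2(Ga-h)=a\lambda_3$. Then $\psi_2>0$ and $\dot R>0$.

The two kinds of crossing alternate, so $\psi_2>0$ between any two consecutive zeros. Since its zeros are simple, $\psi_2$ has at most one zero $t_d<T$, and it is negative before $t_d$. This proves (ii).

Assume (M1), and suppose that $\psi_2(t_d)=0$ for some $t_d<T$. Lemma 1(ii) gives $h_s\le0$ on $[t_d,T]$. In reversed time, (4) then has off-diagonal coefficients $-h_s\ge0$ and $\xi R_w>0$. Hence $\psi_2(t_d)>0$, a contradiction.

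If also $\lambda_3=0$, it follows that $u\equiv a$. By (5), a diagonal point before $T$ would be an equilibrium for $u=a$. This is impossible since $p(T)<p_0$. So $R$ has constant sign on $[0,T)$, and that sign is positive. ∎

**Lemma 3.** *Assume (M1), (M2) and $p_0<q_0$. Then $\lambda_3>0$ and $\Phi<0$ on $[0,t_c]$.*

**Proof.** By Lemma 2, $\lambda_3>0$ and $t_c$ exists. If the claim fails, there are consecutive zeros $t_1<t_c<t_2<T$ of $\Phi$, with $R(t_1)<0<R(t_2)$. Put $\omega=\kappa\psi_2-\xi\psi_1$ and $m=m(q)$. Equation (5) becomes

$$R\omega+m\psi_2+u\Phi=0.$$

Since $m\psi_2>0$ on $[t_1,t_2]$, we obtain $\omega(t_1)>0>\omega(t_2)$. On this interval $u=a$, so the same equation gives $\psi_2(Ga-m)=a\lambda_3+R\omega$.

Substituting $h=m+\kappa R$ in (3) and (4) yields

$$\dot\psi_1=R_s\omega+\kappa_sR\psi_2,\qquad \dot\psi_2=R_w\omega+(m_w+\kappa_wR)\psi_2,\qquad \dot\kappa=\xi R\kappa_s+\kappa_w(Ga-m-\kappa R).$$

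Consequently

$$\dot\omega=(\kappa R_w+\kappa_wR-\xi R_s)\,\omega+a\lambda_3\kappa_w+\kappa m_w\psi_2 .$$

The last two terms are nonnegative by (M2). Hence $\omega$ stays positive after $t_1$, a contradiction. ∎

## 4 Global Analysis of Singular Controls

Put $\theta=h-kR$. Equations (3)–(5) give

$$R\dot\Phi=R_w\big(\lambda_3\theta+(Gu-\theta)\Phi\big), \tag{6}$$

$$\theta_w=-k_wR,\qquad \partial_w(h/R)=-R_w\theta/R^2. \tag{7}$$

By Lemma 2 and (6), singular arcs of optimal trajectories lie in $\mathcal S=D\cap\{\theta=0\}$. For Gompertzian growth this is the curve (33) of [10]. On such an arc the coefficient of $u$ in $\ddot\Phi$ is $-\lambda_3GR_wk_w$, so (LC) is the strengthened Legendre–Clebsch condition.

On the diagonal $\theta=m>0$. By (7), $\mathcal S$ consists of two smooth graphs $w=w_\pm(s)$, or $q=q_\pm(p)$, over open and possibly empty sets. We call them $\mathcal S_+\subset\{p>q\}$ and $\mathcal S_-\subset\{p<q\}$. In inequalities we put $w_+=\infty$ and $q_+=0$ where $\mathcal S_+$ is absent.

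The control that keeps the state on $\mathcal S_\pm$ is

$$u_\pm(s)=\frac1G\big(h+\xi R\,w_\pm'(s)\big)\Big|_{w=w_\pm(s)}.$$

A *saturation interval* of $\mathcal S_\pm$ is a maximal interval of $p$-values on which $u_\pm$ is defined and lies outside $[0,a]$. Intervals belonging to the two branches are counted separately.

Near $\mathcal S_\pm$, the deviation $\zeta=w-w_\pm(s)$ has the sign of $-\theta/R$. Along a trajectory it satisfies

$$\dot\zeta=G\,(u-u_\pm(s))+\gamma(t)\zeta \tag{8}$$

with $\gamma$ continuous.

For fixed $s$, and with $(p,q)$ ranging in $D$, define

$$\sigma_+(s)=\inf_{R>0}\frac hR,\qquad \sigma_-(s)=\sup_{R<0}\frac hR,\qquad \Sigma_\pm(s)=\int_{s_0}^s\sigma_\pm,\qquad e_\pm=h-\sigma_\pm R.$$

**Proposition 2.** *The function $e_\pm$ is nonnegative on $D$ and vanishes exactly on $\mathcal S_\pm$. Every trajectory satisfies*

$$G\int_{t_1}^{t_2}u\,dt=\Big[w+\frac1\xi\Sigma_\pm(s)\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}e_\pm\,dt. \tag{9}$$

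**Proof.** By (2), $\sigma_-\le k_0\le\sigma_+$. The functions $\sigma_\pm$ are therefore locally bounded, and they are semicontinuous. Where $\pm R\le0$, (2) gives $e_\pm\ge m(p)>0$. Where $\pm R>0$, we have $e_\pm\ge0$ by definition. By (7), equality holds exactly when $\theta=0$.

Finally, $\dot w+\sigma_\pm(s)\dot s/\xi=Gu-e_\pm$. The substitution rule for bounded Borel functions gives (9). ∎

**Theorem 1.** *Assume (H1), (H2) and (LC).*

*(a) A trajectory lying in $\mathcal S_+$ or $\mathcal S_-$ uses strictly less inhibitor than any other trajectory with the same initial and final points $(p,q)$, whatever its duration.*

*(b) If only $N<\infty$ saturation intervals meet the range of $p$ along an optimal trajectory for [OC], then its control is a concatenation of at most $2N+5$ bang and singular arcs.*

**Proof.** (a) By (9), a competitor uses at least as much inhibitor, with equality only if it stays on the same branch. There the equation $\dot s=\xi R(s,w_\pm(s))\ne0$ determines its motion and its duration.

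(b) By Lemma 2(i), we may assume $\lambda_3>0$. We first record a consequence of (8), valid off the diagonal.

$(*)$ *Suppose that along an $\mathbf a$-arc, $\theta/R$ is negative just before $t'$ and zero at $t'$. Then $u_\pm>a$ at times $t<t'$ arbitrarily close to $t'$. Along a $\mathbf0$-arc the same holds with "positive" and $u_\pm<0$.*

Otherwise $|\zeta|\exp(-\int\gamma)$ would be positive and nondecreasing just before $t'$, yet vanish at $t'$.

Consider the components of $\{t\in[0,T]:\Phi(t)\ne0\}$. Call a component *inner* if it contains none of $0$, $t_c$ and $T$. By Lemma 2, its closure avoids the diagonal. It lies either in the single time interval on which $p$ increases or in the final interval on which $p$ decreases.

On an inner component, (6) has the form $(E\Phi)^{\cdot}=E\lambda_3R_w\theta/R$ with an integrating factor $E>0$. Also, $\Phi$ vanishes at both ends. If $u=a$, then $\theta/R$ is therefore negative at some time and positive later. If $u=0$, the signs are reversed. In both cases the component contains a time $t'$ as in $(*)$.

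Since $N$ is finite and $p$ is monotone, one saturation interval $J$ of the relevant branch contains $p(t)$ for all $t$ just before $t'$. Assign $J$ to the component.

Suppose that two components, with times $t'<t''$, receive the same interval. Then $p(t)\in J$ on $[t',t'')$, so $u-u_\pm$ has one strict sign there. By (8), $\zeta\exp(-\int\gamma)$ is strictly monotone. This contradicts $\zeta(t')=\zeta(t'')=0$.

There are thus at most $N$ inner components. Since $\Phi(T)>0$, the set $\{\Phi\ne0\}$ has at most $N+3$ components and $\{\Phi=0\}$ has at most $N+2$. Each of the latter is a point or, by (6), a singular arc. ∎

We next single out the controls that approach the singular curve as fast as possible and follow it while inhibitor remains.

**Definition 1.** An admissible control on $[0,T]$ is a *direct protocol* if the following hold.

1. It consists of a bang arc, an arc on $\mathcal S_+$ and a final $\mathbf0$-arc. Either of the first two may be absent.
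2. We have $q\ge q_+(p)$ on the final arc. On the first arc, $q\ge q_+(p)$ if $u=a$, and $q\le q_+(p)$ if $u=0$.
3. We have $y(T)=A$ and $p(T)=q(T)<p_0$. Moreover, $p>q$ strictly between the first time at which $p\ge q$ and $T$.

**Theorem 2.** *Assume also (M1) and, if $p_0<q_0$, (M2).*

*(a) Optimal controls exist. Each equals $a$ until $p>q$, and $p$ decreases strictly from then on. If $\mathcal S_+$ has $N_+<\infty$ saturation intervals, each has at most $2N_++3$ arcs.*

*(b) If a direct protocol exists, it is the unique optimal control.*

*(c) If $N_+=0$, the optimal control is unique. It is either a direct protocol or $u\equiv a$.*

**Proof.** (a) Apply Proposition 1 and Lemmas 2 and 3. The time $t_c$, if present, now belongs to the first bang arc, and all inner components lie in $\{p>q\}$. The count in Theorem 1 becomes $2N_++3$.

(b) Compare a direct protocol $u^\circ$ with an optimal control $u$. If $p_0\le q_0$, both equal $a$ until slightly after the diagonal crossing. In all cases we may therefore start at a common point in $\{p>q\}$, with equal doses already used. From there both trajectories are graphs solving

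$$\frac{dw}{ds}=\frac{Gu-h}{\xi R}. \tag{10}$$

Let $(s_f,s_f)$ be the endpoint of the direct protocol. Continue its final arc backward with $u=0$, obtaining a decreasing graph $\hat w(s)$. If this graph escapes to $+\infty$, put $\hat w=\infty$ for smaller $s$. By comparison in (10), the common starting point is on or below $\hat w$.

The optimal trajectory reaches $s=s_f$ with $w\ge s_f$, so it meets $\hat w$. Set its control to zero from the first meeting onward. This produces a graph $\tilde w\le\hat w$ that ends at $(s_f,s_f)$ and uses a total dose of at most $A$.

Let $w^\circ$ be the graph of the direct protocol. Comparison in (10) and Definition 1 give:

- $\tilde w\le w^\circ\le w_+$ over an initial $\mathbf a$-arc and over the final arc;
- $\tilde w\ge w^\circ\ge w_+$ over an initial $\mathbf0$-arc;
- $w^\circ=w_+$ over the singular arc.

By (7), $h/R$ decreases strictly in $w$ below $w_+$ and increases strictly above it. Thus $(h/R)(s,\tilde w)\ge(h/R)(s,w^\circ)$, with equality only where $\tilde w=w^\circ$.

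By (10), $G$ times the dose is the increment of $w$ plus $\int h/(\xi R)\,ds$. Since $u^\circ$ uses exactly $A$, we conclude that $\tilde w=w^\circ$. In particular, the modification removed no inhibitor, and $u=u^\circ$.

(c) Take an optimal control. If $\lambda_3=0$, it is $u\equiv a$, stopped at the first meeting with the diagonal.

Otherwise $y(T)=A$ and there are no inner components, so $\{\Phi=0\}$ is a nonempty interval $[t_1,t_2]$. By $(*)$, within $\{p>q\}$ the inequality $\theta<0$ persists along $\mathbf a$-arcs, and $\theta>0$ persists along $\mathbf0$-arcs.

By (6), $\theta>0$ at times arbitrarily soon after $t_2$, and hence on the whole final arc. If $t_1>0$, (6) also shows that $\theta$ and $\Phi$ have opposite signs at times arbitrarily shortly before $t_1$. Therefore, within $\{p>q\}$, we have $\theta\ge0$ on an initial $\mathbf a$-arc and $\theta\le0$ on an initial $\mathbf0$-arc. The control is a direct protocol, and (b) gives uniqueness. ∎

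We now check the hypotheses in the examples.

**(A)** We embed the model of Hahnfeldt et al. in a two-parameter family. With $x=p/q$, let

$$R=\frac{x^\nu-1}{\nu},\qquad S=bp^\alpha q^{1-\alpha},\qquad I=dp^{2/3}q,\qquad \alpha\ge\tfrac23,\quad 0\le\nu<\alpha,$$

where $R=\ln x$ for $\nu=0$, $d>0$ and $b>\mu\ge0$. Model (A) is the case $(\alpha,\nu)=(1,0)$.

Here $h=bx^\alpha-\mu-dp^{2/3}$ and $\bar p=((b-\mu)/d)^{3/2}$. For $p<q=\bar p$ we have $h\le\mu(x^{2/3}-1)\le0$, which gives (H2). The formulas $k=\alpha bx^{\alpha-\nu}$ and $ph_p\ge\frac23h$ give (LC) and (M1). Further,

$$h-m(q)=b(x^\alpha-1)-dq^{2/3}(x^{2/3}-1)=b(x^\alpha-1)+dp^{2/3}(x^{-2/3}-1).$$

Since $dq^{2/3}<b$, the first expression has the sign of $x-1$, so $\kappa\ge0$. For fixed $p$, the second is convex in $R$ and vanishes at $R=0$, so $\kappa_q\le0$. As $m'<0$, (M2) holds.

Let primes denote derivatives with respect to $\ln x$, and put $\phi=bx^\alpha-kR$. The singular curve is $\phi=\mu+dp^{2/3}$. Since $\phi'=-k'R$, the function $\phi$ decreases from $b$ to $-\infty$ on $x\geq1$. Hence $\mathcal S_+$ exists for every $p<\bar p$, and $x$ increases along it as $p$ decreases. On this branch

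$$Gu_+=(k+\xi)R+\frac{2\xi(\phi-\mu)}{3k'}>0,\qquad (Gu_+)'=(kR)'+\xi\Big(1-\frac2{3\alpha}\Big)R'+\frac{2\xi\mu}{3k}>0.$$

The only possible saturation interval is therefore of the form $(0,p_{\rm sat})$, with $u_+>a$. By the proof of Theorem 1, there is at most one inner bang arc. It is an $\mathbf a$-arc, and no singular arc can follow it.

Thus, *for the whole family, every $a>0$ and every well-posed initial point in $D$, optimal controls exist and have the form $\mathbf{asa0}$ or $\mathbf{0sa0}$, with some pieces possibly absent.* For model (A) itself, this structure is known [11, 16].

**(B)** Here $k\equiv0$, so (LC) fails and the theorems do not apply.

**(C)** Here $h=bq^{-1/3}-dq^{1/3}-\mu$, and we take $\bar p$ to be its zero. On $D$ we have $k_w=(h+\mu)/9>0$, $h_p=0$ and $\kappa=0$, so all hypotheses hold. Along $\mathcal S_+$, the variable $q$ is monotone in $p$, and

$$Gu_+=h+3\xi\,\frac{b+dq^{2/3}}{b-dq^{2/3}}$$

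is positive and convex in $q^{1/3}$. Hence $N_+\le2$ and the admissible part of $\mathcal S_+$ is connected, in agreement with [9].

## 5 Singular Controls with Pharmacokinetics

Let the inhibitor pass through $n\ge1$ compartments with fixed rates $\rho_i>0$:

$$\dot c_i=\rho_i(c_{i-1}-c_i),\quad c_i(0)=0\quad(1\le i\le n),\qquad c_0=u,\qquad \dot w=Gc_n-h.$$

Call the resulting problem $[\mathrm{OC}_n]$. Up to scaling, $n=1$ is the extension studied in [12]. Since $0\le c_n\le a$, the invariance of $D$ and Lemma 1 remain valid.

Write $\sigma,\Sigma,e$ for $\sigma_+,\Sigma_+,e_+$. The derivative of $\sum c_i/\rho_i$ is $u-c_n$, so (9) becomes

$$G\int_{t_1}^{t_2}u\,dt=\Big[w+\frac1\xi\Sigma(s)+G\sum_{i=1}^n\frac{c_i}{\rho_i}\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}e\,dt. \tag{11}$$

We call $\int e\,dt$ the *excess*. For all $n$ and $\xi$, (11) shows that trajectories on $\mathcal S_+$ minimize the dose between their end states $(p,q,c)$. The next theorem gives conditions under which solutions of $[\mathrm{OC}_n]$ must contain such a trajectory.

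**Theorem 3.** *Besides the standing assumptions, assume (M1), $h_q<0$ on $D$, and $R(p,q)\to\infty$ as $q\to0$. Fix $n\ge1$ and $p_1\in(0,p_0)$. Suppose that $\mathcal S_+$ exists over $[p_1,p_0]$ and that $h(p,q_+(p))<Ga$ there. Put $s_1=-\ln p_1$.*

*There are positive constants $\xi_0,A_0,\tau$ such that the following hold whenever*

$$0<\xi\le\xi_0,\qquad A_0\le A\le\frac{\Sigma(s_1)}{G\xi}.$$

*(a) Problem $[\mathrm{OC}_n]$ has a solution.*

*(b) Every optimal trajectory has $y(T)=A$ and $T>2\tau$. It lies on $\mathcal S_+$, with $0<u<a$, throughout $[\tau,T-\tau]$.*

*(c) Let $[t_1,t_2]\supset[\tau,T-\tau]$ be the maximal interval on which it lies on $\mathcal S_+$. Then $0<t_1<t_2<T$. If $n$ is odd, every left neighborhood of $t_1$ and every right neighborhood of $t_2$ contains both a $\mathbf0$-arc and an $\mathbf a$-arc.*

The structural hypotheses hold for model (C) and the whole family in (A). Since $\sigma\ge k_0>0$, the range of $A$ is nonempty for small $\xi$.

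**Proof.** Constants are independent of $\xi$ and $A$. We decrease $\xi_0$ and increase $A_0$ finitely many times.

*Step 1: coordinates.* Choose $\eta>0$ so that the assumptions on $\mathcal S_+$ hold for $s\in J=[s_0-2\eta,s_1+2\eta]$. Put $J'=[s_0-\eta,s_1+\eta]$.

We have $w>-\ln\bar p$ and $\dot w\le Ga-\sigma R$. So $w$ stays in a fixed compact interval while $s\in J$. With $\zeta=w-w_+(s)$, on this compact set

$$\zeta^2/C_0\le e\le C_0\zeta^2. \tag{12}$$

Indeed, $e$ is smooth there and positive off $\mathcal S_+$, including at $q=\bar p$, where $e\ge m(p)$. On $\mathcal S_+$ we have $e=e_w=0$ and $e_{ww}=R_wk_w>0$.

Let $r=n+1$ and $X=(X_0,\dots,X_n)=(\zeta,\dot\zeta,\dots,\zeta^{(n)})$. Successive differentiations introduce $c_n,\dots,c_1,u$, each with a positive constant coefficient. Hence $(s,X)$ are coordinates depending smoothly on $\xi\ge0$, and

$$\zeta^{(r)}=\beta\big(u-U(\xi,s,X)\big),\qquad \beta=G\rho_1\cdots\rho_n, \tag{13}$$

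with $U$ smooth. In particular, $|\zeta^{(r)}|\le C$ while $s\in J$.

For $\xi=0$ and $X=0$ we have $c_i=U=h/G\in(0,a)$. Thus there is $\delta>0$ such that

$$\delta\le U\le a-\delta,\qquad c_n\ge\delta,\qquad\delta\le R\le1/\delta\qquad(s\in J,\ |X|\le\delta,\ \xi\le\xi_0). \tag{14}$$

*Step 2: two scaling estimates.* There is $K$ with the following property. If $s\in J'$ and $\int\zeta^2dt\le\ell^{2r+1}$ on a time interval of length $\ell$, then on that interval

$$|X_j|\le K\ell^{r-j}\qquad(0\le j<r). \tag{15}$$

To see this, translate the interval to $[0,\ell]$ and consider $\ell^{-r}\zeta(\ell t)$ on $[0,1]$. Its $L^2$ norm and its $r$th derivative are bounded. Its Taylor polynomial of degree $r-1$ is therefore bounded in $L^2$, and so has bounded coefficients. This gives (15).

Next, there are $\Lambda,K',\ell_*>0$ with the following property. A state with $s\in J'$ that satisfies (15) for some $\ell\le\ell_*$ can be steered to $\{X=0\}$, and can be reached from $\{X=0\}$, in time $L=\Lambda\ell$ and with excess at most $K'\ell^{2r+1}$.

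For the first assertion, choose polynomials $\pi_j$ with $\pi_j^{(i)}(0)=\delta_{ij}$ and $\pi_j^{(i)}(1)=0$ for $0\le i,j<r$. Prescribe

$$\zeta(t)=\sum_{j<r}X_jL^j\pi_j(t/L).$$

For large $\Lambda$, we get $|\zeta^{(r)}|\le CK/\Lambda\le\beta\delta$. With $\Lambda$ fixed, $|\zeta^{(i)}|\le C\ell^{r-i}$, so the path stays in $|X|\le\delta$ if $\ell_*$ is small. The variable $s$ changes by at most $\xi L/\delta<\eta$. By (13) and (14) the control is admissible, and (12) bounds the excess. The same construction backward in time proves the second assertion.

*Step 3: bounded excess and existence.* By (11), every trajectory with $y\le A$ satisfies $\Sigma(s)\le\Sigma(s_1)+C\xi$. Hence $s<s_1+\eta$.

We construct a reference trajectory. First apply the constant control $h(s_0,w_+(s_0))/G$. For $\xi=0$ the $c_i$ converge to this value, and $h_w>0$ implies $w\to w_+(s_0)$. Thus $X\to0$. By continuous dependence, at some fixed time (15) holds with $\ell=\ell_*$ for all small $\xi$. Then steer to $X=0$ and remain there until $y=A$.

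The excess of this trajectory is bounded. By (11), its final value $s'$ satisfies

$$\Sigma(s')/\xi\ge GA-C. \tag{16}$$

It suffices to consider trajectories with $y(T)\le A$ and $s(T)\ge s'$. For these, (11) and (16) give

$$\int_0^Te\,dt\le C_1. \tag{17}$$

While $s\in J'$, (12) and (14) imply $R\ge\delta-C|\zeta|\ge\delta/2-C'e$. Therefore

$$s(t'')-s(t')\ge\xi\big(\tfrac\delta2(t''-t')-C\big)\qquad(t'<t''). \tag{18}$$

For small $\xi$ this prevents $s$ from leaving $J'$. It also bounds $T$ for each fixed $\xi$, so Filippov's theorem proves (a).

The derivative of $\Sigma(s)/\xi$ is $\sigma R\le C$. By (16), we can make $T$ as large as needed by increasing $A_0$.

*Step 4: replacing a middle segment.* An optimal trajectory that contains an interval on $X=0$ must have $y(T)=A$. Otherwise, (14) allows us to raise $u$ slightly on that interval. The first variations, marked by dots below only for time derivatives, satisfy $c_n^{\rm v}>0$ and

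$$\dot s^{\rm v}=\xi R_s\,s^{\rm v}+\xi R_w\,w^{\rm v},\qquad \dot w^{\rm v}=-h_s\,s^{\rm v}-h_w\,w^{\rm v}+Gc_n^{\rm v},$$

with zero initial values. Lemma 1(ii) and (M1) give $h_s\le0$ from that interval onward. Hence $s^{\rm v}(T)>0$, contradicting optimality.

Now suppose that an optimal trajectory satisfies (15), with $\ell\le\ell_*$, at times $t'<t''$. By (18), there is a constant $T_0>0$ such that $t''-t'\ge T_0$ implies $s(t'')-s(t')>2\xi\Lambda\ell_*/\delta$.

In that case Step 2 lets us connect the two states by steering to $X=0$, moving along it for a positive time, and steering out again. If this lowered the excess, (11) would give an optimal trajectory with $y(T)<A$ that contains an interval on $X=0$. Consequently

$$\int_{t'}^{t''}e\,dt\le2K'\ell^{2r+1}. \tag{19}$$

*Step 5: the excess vanishes in the middle.* Choose an integer $M\ge4K'C_0$ so large that the numbers

$$\ell_i=\big(C_0C_12^{-i}/M\big)^{1/(2r+1)},\qquad i\ge0,$$

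are at most $\ell_*$. Put $\tau_0=0$, $\tau_{i+1}=\tau_i+M\ell_i$ and $\tau=\lim\tau_i<\infty$. Choose $A_0$ so that $T\ge2\tau+T_0$. We claim that every optimal trajectory satisfies

$$\int_{\tau_i}^{T-\tau_i}e\,dt\le C_12^{-i}.$$

For $i=0$ this is (17). Suppose that it holds for $i$. Divide $[\tau_i,\tau_{i+1}]$ into $M$ intervals of length $\ell_i$, and pair each with its image under $t\mapsto T-t$. By (12), on one of these pairs

$$\int\zeta^2dt\le C_0C_12^{-i}/M=\ell_i^{2r+1}.$$

Hence (15) holds at some $t'\in[\tau_i,\tau_{i+1}]$ and at $T-t'$. By (19), the excess between these times is at most $2K'C_0C_12^{-i}/M\le C_12^{-i-1}$. This proves the claim.

Letting $i\to\infty$ gives $\zeta=0$ on $[\tau,T-\tau]$. With (13), (14) and Step 4, this proves (b).

*Step 6: chattering.* On $[t_1,t_2]$ we have $X=0$. Since $c_n(0)=0$, (14) gives $t_1>0$. At $T$ we have $R\le0$, since otherwise continuing with $u=0$ would lower $p$. Thus $t_2<T$.

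The rest is a version of the classical junction argument for singular arcs of even order [20]. Let $\chi_i$ be the multiplier of $c_i$. Put $\Phi_i=\lambda_3+\rho_i\chi_i$ for $i\le n$, and $\Phi_r=\lambda_3-G\psi_2$. The switching function is $\Phi=\Phi_1$. The Maximum Principle gives (4) and

$$\dot\Phi_i=\rho_i(\Phi_i-\Phi_{i+1}),\qquad -\xi\psi_1R+\psi_2h+u\Phi_1+\sum_{i=1}^nc_i(\Phi_{i+1}-\Phi_i)=0.$$

On $[t_1,t_2]$ the control is interior, so all $\Phi_i$ vanish. If $\lambda_3$ were zero, the whole multiplier would vanish. Hence $\lambda_3>0$.

Eliminating $\psi_1$ as in (6) shows that, near $[t_1,t_2]$, $\dot\Phi_r$ equals $\lambda_3R_w\theta/R$ plus a linear combination of the $\Phi_i$ with bounded coefficients. There $\theta/R$ is a negative multiple of $\zeta$. For odd $n$, this and (13) give

$$\Phi^{(r)}=g\zeta+\sum_{j<r}b_j\Phi^{(j)},\qquad \zeta^{(r)}=\beta\big(u-U(\xi,s,0)\big)+\sum_{j<r}a_j\zeta^{(j)}, \tag{20}$$

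where $g>0$ and all coefficients are bounded functions of time. Both equations have zero Cauchy data at $t_2$. On a short interval their Cauchy kernels are positive, being $(t-t')^{r-1}(1+o(1))/(r-1)!$.

Suppose that $\Phi\ge0$ on a short right neighborhood of $t_2$. Where $\Phi>0$ we have $u=0$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this repeatedly in (20) gives $\zeta=0$, and then $u=U(\xi,s,0)$, almost everywhere on $\{\Phi=0\}$.

Thus $u\le U(\xi,s,0)$ almost everywhere. The second equation in (20) gives $\zeta\le0$, and the first then gives $\Phi\le0$. Hence $\Phi=\zeta=0$ on this neighborhood, contradicting the maximality of $[t_1,t_2]$.

The case $\Phi\le0$ is symmetric. So $\Phi$ takes both signs in every right neighborhood of $t_2$. Since $r$ is even, time reversal preserves the form of (20), and the same argument applies to the left of $t_1$. ∎

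## 6 Conclusion

For these systems the Legendre–Clebsch condition expresses convexity of the vascular growth rate as a function of the tumor regression rate. When it holds on the invariant square $D$, it yields an exact formula for the dose, global minimality of singular arcs, and a bound on the number of arcs in terms of the saturation intervals. Under the hypotheses of Theorem 3, the singular arc remains part of every optimal solution when pharmacokinetics is added.

Some questions remain open. We have not proved uniqueness when saturation rules out a direct protocol. The threshold $\xi_0$ has not been computed, so Theorem 3 makes no claim for a particular measured growth rate. We have also not determined the junction structure for an even number of compartments.
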